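\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}

\title{Online Prediction with Quantum Memory\\ against Adaptive and Oblivious Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with $n$ experts over $T$ days by a learner that keeps $S$ qubits between days, where $\polylog(nT)\le S\le n/\polylog n$. Losses and actions are classical. Against an adaptive adversary, the optimal regret is
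\[
\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{nT/S}+T\sqrt n/S\Big\}\Big).
\]
The lower bound uses an adversary that sees only past actions. The upper bound holds against a strong adversary that sees all past measurement outcomes, and so knows the exact state of the memory, although it cannot act on it. Against that adversary, every classical learner with $n/512$ bits has linear regret. Quantum memory therefore removes the gap between the two adversaries.

Against an oblivious adversary whose best expert has total loss at most $L$, we show that the optimal expected total loss is $\widetilde\Theta(\min\{T,\,L+\sqrt{n(L+1)/S}\})$. For $T=n$ and a perfect expert, polylogarithmically many qubits give $\widetilde O(\sqrt n)$ mistakes on every sequence. A classical learner needs $\widetilde\Omega(\sqrt n)$ bits for the same guarantee.
\end{abstract}

\section{Introduction}

In the experts problem, a learner follows one of $n$ experts on each of $T$ days and then sees the losses of all of them. Its regret is the amount by which its total loss exceeds that of the best expert. Multiplicative weights (MWU) has regret $O(\sqrt{T\log n})$ \cite{AHK12}, even if the losses are chosen with full knowledge of the learner's state. This robustness is why MWU can be run against a best response, as it is in boosting and in equilibrium computation. The price is one counter per expert.

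With less memory, the power of the adversary matters a great deal. Srinivas, Woodruff, Xu and Zhou \cite{SWXZ22} began the study of memory bounds for this problem. Peng and Zhang \cite{PZ23} obtained sub-linear regret in sub-linear space against an \emph{oblivious} adversary, which fixes the losses in advance. They also proved a memory lower bound against a \emph{strong adaptive} adversary, which knows the learner's past coins and current mixed strategy. They asked about the \emph{black-box} adaptive adversary, which sees only past actions. Peng and Rubinstein \cite{PR23} showed that the three models are far apart. Over long horizons, small constant average regret takes polylogarithmic memory against the oblivious adversary, about $\sqrt n$ against the black-box one, and about $n$ against the strong one.

So a classical learner can save memory only by keeping secrets. A quantum memory offers another option, since it can hold a random sample that has not yet been drawn. It can also accumulate evidence in amplitudes, which can grow faster than probabilities. We ask:
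\begin{center}
\emph{How well can a learner with $S$ qubits predict against a worst-case adversary,\\ and does it still need secrets?}
\end{center}

\subsection{Our results}

The losses lie in $[0,1]$, and only the memory kept between days is charged. A strong adversary sees every past coin and measurement outcome, including the contents of every erased register. It therefore knows the state vector of the memory, but it cannot measure or disturb that state. Section~\ref{sec:prelim} has the definitions. Tildes hide factors polylogarithmic in $nT$.

\begin{theorem}[Informal, see Theorems~\ref{thm:strong} and~\ref{thm:adaptive-lb}]\label{thm:intro-adaptive}
Let $\polylog(nT)\le S\le n/\polylog n$. The optimal expected regret with $S$ qubits is
\[
\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{nT/S}+T\sqrt n/S\Big\}\Big),
\]
both against the black-box adaptive adversary and against the strong adaptive adversary.
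\end{theorem}

For example, fix $0<a<1/2$, let $n\le T\le\poly(n)$, and ask for average regret $n^{-a}$.
\begin{itemize}
\item Against the strong adversary this takes $\widetilde\Theta(n^{1/2+a})$ qubits, but $\widetilde\Theta(n)$ bits.
\item Against the black-box adversary it still takes $\widetilde\Theta(n^{1/2+a})$ qubits. The classical algorithm of \cite{PR23} is thus nearly optimal there, even among quantum learners.
\end{itemize}

Against an oblivious adversary there is a second advantage, which appears when some expert is very good.

\begin{theorem}[Informal, see Theorems~\ref{thm:oblivious} and~\ref{thm:oblivious-lb}]\label{thm:intro-oblivious}
Let $\polylog(nT)\le S\le n$. Over oblivious sequences whose best expert has total loss at most $L$, the optimal expected total loss with $S$ qubits is
\[
\widetilde\Theta\Big(\min\Big\{T,\ L+\sqrt{n(L+1)/S}\Big\}\Big).
\]
The algorithm does not need to know $L$.
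\end{theorem}

A classical learner loses $\widetilde\Omega(\min\{T,n/S\})$ already for $L=0$ (Proposition~\ref{prop:classical}). For $L=0$ and $T=n$, the gain is therefore quadratic in the loss at fixed memory, and exponential in the memory at loss $\widetilde O(\sqrt n)$. Theorem~\ref{thm:intro-oblivious} concerns total loss. It does not determine the regret when $L\gg n/S$.

\subsection{Technical overview}

\paragraph{Sampling after the fact.}
A \emph{probe} is a uniform superposition of the pairs (expert, loss so far). Its state is a deterministic function of the losses, so it tells the adversary nothing new. Measuring it returns a freshly random expert together with that expert's \emph{past} loss. On each dyadic time window we spend half of our probes to compete with all but a few experts. The other half look for the exceptions, which then join a public pool. An expert can be exceptional on only about $n/S$ windows before it is caught.

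\paragraph{Accumulating amplitude.}
Against an oblivious adversary we give each expert a very weak coherent state. We repeatedly add a small amount to all amplitudes, and we reset an expert's amplitude when it errs. An expert that survives $j$ additions is sampled at a rate proportional to $j^2$. The memory needed is about the sum of the squared amplitudes, and the difficulty is to keep this sum small on a worst-case sequence. We do so with a recursion that follows sampled experts until all have failed. Once they have all failed, little mass can remain.

\paragraph{Lower bounds.}
An expert that is good on every day can be found quadratically faster than classically, so a hard instance must disrupt the accumulation of amplitude. We let each good expert behave like a fair coin on randomly chosen dyadic intervals of every length. An entropic potential then shows that the evidence gathered on different intervals adds up like probability.

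Against an adaptive adversary there is a further problem: the learner enters each period with quantum side information about the good experts. We mask a random half of the experts in each period. The side information then says little about a typical good expert, even given all the other unmasked ones. This reduces the analysis to one expert at a time.

\subsection{Compared with Peng \& Zhang and Peng \& Rubinstein}

\paragraph{Upper bound.}
The regret in Theorem~\ref{thm:intro-adaptive} is the one that \cite{PR23} achieves classically against the black-box adversary. We borrow two of its ideas: groups of experts that are each used for one day, and separate samples that feed a pool. Our admission rule and its analysis are different, and our guarantee holds against the strong adversary. The recursion behind Theorem~\ref{thm:intro-oblivious} follows a principle of \cite{PZ23}: arrange the learner in levels so that each level sees an input independent of its own samples.

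\paragraph{Lower bound.}
For average regret $\eps$, \cite{PZ23} proves that $\Omega(\min\{\eps^{-1}\log n,n\})$ bits are needed against the strong adversary. In \cite{PR23} this is raised to $\Omega(n)$, and $\widetilde\Omega(\sqrt{n/\eps})$ bits are shown to be necessary against the black-box adversary. The latter proof uses a direct product theorem for classical communication. Our bound is $\widetilde\Omega(\sqrt n/\eps)$ for $n^{-1/2}\polylog n\le\eps\le1/\polylog n$. It applies to qubits and uses no direct product theorem.

\subsection{Related work}

\paragraph{Memory in online learning.}
Other work treats improved oblivious trade-offs \cite{ACNS23}, deterministic and robust binary prediction \cite{WZZ23}, and sliding windows and limited feedback \cite{BGW26}.

\paragraph{Adversaries with full information.}
The strong adversary is the online-learning form of the white-box streaming model \cite{ABJ22}. Ben-Or and Hassidim \cite{BH05} defeated a full-information adversary in Byzantine agreement by leaving coins in superposition. Our probes apply that idea under a memory constraint.

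\paragraph{Quantum space.}
Exponential quantum space advantages are known for several streaming tasks \cite{LG06,KPV24,ZZN26,BDJ26,Vor26}. Memory--sample lower bounds with quantum memory are known for parity learning \cite{LRZ23,Par26}. Our second algorithm uses the Zeno effect of interaction-free measurement \cite{EV93,KWH95} and the weak coherent states of quantum fingerprinting \cite{AL14}. That noise can remove a quadratic speedup was shown for query algorithms in \cite{RS08}. Our erasure process is fractal percolation \cite{Man74}, and our masking argument is a form of the pinning lemma \cite{Mon08}.

\subsection{Organization}
Section~\ref{sec:prelim} gives the model and tools. Sections~\ref{sec:strong} and~\ref{sec:oblivious} present the two algorithms. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

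\paragraph{Notations.}
Logarithms are natural unless marked, $\Lambda=\log(nT)$, and $n$ is at least a large absolute constant. The letters $C$ and $c$ denote large and small positive absolute constants. If $H$ is a power of two, the \emph{dyadic intervals} of $[H]$ are those obtained from $[H]$ by repeated halving, including $[H]$ itself.

\subsection{Online learning with quantum memory}

\begin{definition}[Learner]
An $S$-qubit learner has a memory register of dimension at most $2^S$. On day $t$ it applies a quantum instrument to the memory and obtains an action $i_t\in[n]$. It then receives $\ell_t\in[0,1]^n$ and applies a channel that may depend on $i_t$ and $\ell_t$. Both operations may depend on $t$, and their time and temporary workspace are not charged. An $S$-bit learner is one whose memory is classical. The regret is
\[
\E\Big[\sum_{t\le T}\ell_t(i_t)-\min_{i\in[n]}\sum_{t\le T}\ell_t(i)\Big].
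\]
\end{definition}

\begin{definition}[Adversaries]
An \emph{oblivious} adversary fixes all losses in advance. A \emph{black-box adaptive} adversary chooses $\ell_t$ knowing $i_1,\dots,i_{t-1}$. Against a \emph{strong adaptive} adversary, the learner starts in a known pure state, and each of its operations is a measurement with one Kraus operator per outcome. The adversary chooses $\ell_t$ knowing all outcomes from days before $t$. Adversaries may be randomized and are computationally unbounded.
\end{definition}

The strong adversary thus knows the pure state of the memory and the distribution $p_t$ of $i_t$. For a classical learner, it knows the memory contents and all past coins, as in \cite{PZ23}.

\subsection{Algorithmic and mathematical tools}

\paragraph{MWU and concentration.}
Run MWU on $g$ experts for $w$ days, with probabilities proportional to $\exp(-\text{past loss}/\sqrt w)$. On every loss sequence, its mixed loss exceeds that of the best expert by at most $\sqrt w(1+\log g)$ \cite{AHK12}. A binomial or Poisson variable with mean $\mu$ exceeds $2\mu+x$ with probability at most $e^{-x}$. If $Y$ is a sum of $w$ independent uniform signs and $W$ is any random variable, the transportation lemma \cite{BLM13} gives
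\begin{equation}\label{eq:transport}
\E\big[\E[Y\mid W]^2\big]\le 2w\,I(Y;W).
\end{equation}

\paragraph{Quantum information.}
The following facts are standard \cite{Wil17}. For positive semidefinite operators let $\Ent(A)=-\Tr A\log A$ and $D(A\|B)=\Tr A(\log A-\log B)$. The function $\Ent$ is concave, and it does not decrease when off-diagonal entries are deleted. The function $D$ is jointly convex and positively homogeneous, hence subadditive, and it does not increase under channels. If $X_1,\dots,X_n$ are independent classical variables and $M$ has $S$ qubits, then
\begin{equation}\label{eq:budget}
\textstyle\sum_i I(X_i;M)\le I(X_1,\dots,X_n;M)\le S.
\end{equation}
Finally, a projective test that fails with probability $\gamma$ moves the state by $O(\sqrt\gamma)$ in trace distance (gentle measurement).

\section{Algorithm against a strong adaptive adversary}\label{sec:strong}

\begin{theorem}\label{thm:strong}
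For $C\Lambda^3\le S\le n$, there is an $S$-qubit learner whose regret against every strong adaptive adversary is
$O\big(\Lambda^3\sqrt{nT/S}+\Lambda^{9/2}\,T\sqrt n/S\big)$.
\end{theorem}

\subsection{The algorithm}

\paragraph{Parameters.}
Let $s=\Theta(S/\Lambda^3)$ be a power of two with $s\le n$, and let $H=\min\{s,2^{\lceil\log_2T\rceil}\}$. The algorithm restarts after each \emph{epoch} of $H$ days, and we pad the last epoch with zero losses. The dyadic intervals of an epoch are its \emph{windows}. We round losses down to multiples of $1/T$, which changes the regret by at most $1$. Write $\ell_I(i)=\sum_{t\in I}\ell_t(i)$.

\paragraph{Probes.}
A probe is a register of $O(\Lambda)$ qubits prepared in the state $n^{-1/2}\sum_i\ket{i}\ket{0}$. Each day we apply the unitary $\ket{i}\ket{x}\mapsto\ket{i}\ket{x+\ell_t(i)}$, using a modular counter large enough never to wrap. Given the public history, the probes are in a product state. So whenever we measure one, we get an expert that is uniform conditionally on everything determined so far, together with its loss since the probe was prepared.

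\paragraph{Windows.}
A window $I$ of length $w$ acts as follows.
\begin{enumerate}
\item When $I$ starts, it prepares $s$ probes called \emph{advisers} and $s$ probes called \emph{scouts}.
\item On each day of $I$, as part of choosing that day's action, it measures $s/w$ unused advisers. It picks one of the resulting experts with probability proportional to $\exp(-\text{counter}/\sqrt w)$. This expert is the \emph{proposal} of $I$. Let $Y_I$ be the total loss of the $w$ proposals.
\item Expert $i$ \emph{beats} $I$ if $\ell_I(i)<Y_I-\Delta_I$, where $\Delta_I=C\Lambda\sqrt w$. When $I$ ends, it measures its scouts. It admits to the \emph{pool} those that beat $I$, up to a cap of $Cw\Lambda$ admissions.
\end{enumerate}
An admitted expert stays in the pool until the epoch ends.

\paragraph{Master.}
The action is chosen among \emph{specialists}, in the manner of \cite{DGS15}. Each current window $j$ is a specialist that recommends its proposal, and $w_j$ is its length. Each pool member $j$ is a specialist that recommends itself, with $w_j=H$. A specialist starts with weight $W_j=1$ and has rate $\eta_j=1/(2\sqrt{w_j})$.

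The master follows $j$ with probability proportional to $\eta_jW_j$. Let $\mu_t$ be the mean loss of this choice given the recommendations, and let $r_{t,j}$ be $\mu_t$ minus the loss of $j$. The master multiplies $W_j$ by $1+\eta_jr_{t,j}$ and rounds $\log W_j$ down to a multiple of $1/H$.

Everything other than the unmeasured probes is classical and public. The analysis uses only that $\ell_t$ is chosen before the measurements of day $t$.

\subsection{Analysis}

\paragraph{Memory bound.}
There are $O(\Lambda)$ current windows, each with $2s$ probes. The window lengths in an epoch sum to $O(H\Lambda)$, so the caps bound the pool size by $O(s\Lambda^2)$. Each probe or specialist takes $O(\Lambda)$ qubits. The total is $O(s\Lambda^3)$, which is at most $S$ for a suitable choice of $s$.

\begin{lemma}[master]\label{lem:master}
Over the lifetime of any specialist $j$, we have $\sum_tr_{t,j}=O(\Lambda\sqrt{w_j})$.
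\end{lemma}
\begin{proof}
Each day $\sum_j\eta_jW_jr_{t,j}=0$, so updates never increase the total weight. Every weight is therefore at most the number $N=\poly(nT)$ of specialists created in the epoch. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and rounding costs at most $1$ in total, we get $\eta_j\sum_tr_{t,j}-\eta_j^2w_j-1\le\log N$.
\end{proof}

\begin{lemma}[few experts beat a window]\label{lem:few}
For each window $I$, with probability at least $1-2e^{-10\Lambda}$, every scout that beats $I$ is admitted.
\end{lemma}
\begin{proof}
Let $w=|I|$ and $g=s/w$. For a tuple $G\in[n]^g$, let $q_t^G$ be the distribution of MWU run on $G$ with the realized losses of $I$. Given the past and $\ell_t$, the advisers measured on day $t$ form a uniform tuple. The proposal thus has conditional mean loss $\E_G\langle q_t^G,\ell_t\rangle$, where $\E_G$ averages over all tuples. The MWU bound holds for every $G$ on every sequence. By Azuma's inequality, except with probability $e^{-10\Lambda}$,
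\[
Y_I\le\E_G\min_{i\in G}\ell_I(i)+\sqrt w(1+\log g)+\sqrt{20w\Lambda}\le\E_G\min_{i\in G}\ell_I(i)+\Delta_I-1 .
\]
Suppose a fraction $f>\log(2w)/g$ of the experts beat $I$. Then
\[
\E_G\min_{i\in G}\ell_I(i)\le Y_I-\Delta_I+we^{-fg}<Y_I-\Delta_I+1,
\]
a contradiction. So the number of scouts that beat $I$ is binomial with mean at most $w\log(2w)$. It exceeds the cap with probability at most $e^{-10\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Fix an epoch and an expert $i$, and order the windows by the time at which their scouts are measured. Whether $i$ beats a window is determined before that measurement. The measurement then produces $i$ with probability $1-(1-1/n)^s\ge s/(2n)$. Let $m=\lceil20\Lambda n/s\rceil$. The probability that $i$ beats at least $m$ windows and is a scout in none of the first $m$ is at most $e^{-10\Lambda}$.

Take a union bound over epochs, experts and the events of Lemma~\ref{lem:few}. Except with probability $1/T$, every expert in every epoch beats fewer than $m$ windows before its admission. Assume this event.

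Consider the days of the epoch before the day on which $i$ is first admitted, or the whole epoch if it never is. Partition these days into $O(\Lambda)$ windows. While some part of length greater than one is beaten by $i$, split it in half. There are fewer than $m$ splits, so we end with $O(m)$ parts. Each part $I$ is a single day or satisfies $Y_I\le\ell_I(i)+\Delta_I$. In both cases Lemma~\ref{lem:master} gives
\[
\sum_{t\in I}\mu_t\le\ell_I(i)+O\big(\Lambda\sqrt{|I|}\big).
\]
By Cauchy--Schwarz the error terms sum to $O(\Lambda\sqrt{mH})$. The admission day costs at most $1$. The later days cost $O(\Lambda\sqrt H)$, again by Lemma~\ref{lem:master}.

Since $\E\mu_t=\E\ell_t(i_t)$, the regret is $\lceil T/H\rceil\cdot O(\Lambda^{3/2}\sqrt{nH/s})$. This is $O(\Lambda^{3/2}\sqrt{nT/s})$ if $T\le s$, and $O(\Lambda^{3/2}T\sqrt n/s)$ otherwise.
\end{proof}

\section{Algorithm against an oblivious adversary}\label{sec:oblivious}

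\begin{theorem}\label{thm:oblivious}
For $C\Lambda^5\le S\le n$, there is an $S$-qubit learner with expected total loss
$O\big(\Lambda L+\Lambda^2\sqrt{n(L+1)/S}\big)$
on every fixed sequence whose best expert has total loss $L$.
\end{theorem}

The learner first replaces each $\ell_t(i)$ by an independent Bernoulli variable with that mean. This preserves its own expected loss and that of the best expert, and the claimed bound is concave in $L$. We may therefore fix a sequence of $0/1$ losses on which some expert $i^*$ makes $L$ mistakes.

\subsection{The algorithm}

\paragraph{Sketches.}
For $a\ge0$, the coherent state of amplitude $a$ is $e^{-a^2/2}\sum_{j\ge0}a^j\ket{j}/\sqrt{j!}$, where $j$ counts photons. A \emph{sketch} with amplitude vector $\alpha\in\mathbb R_{\ge0}^n$ is a product of $n$ coherent states, one mode per expert. A new sketch has $\alpha=0$. We use three operations, none of which requires knowing $\alpha$.
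\begin{itemize}
\item \emph{Add $\phi$.} Apply the displacement unitary to every mode, so that each $\alpha(i)$ grows by $\phi$.
\item \emph{Erase $i$.} Replace mode $i$ by the vacuum. This sets $\alpha(i)=0$ and leaves the other modes unchanged, because the state is a product.
\item \emph{Sample.} Measure all photon numbers. They are independent Poisson variables with means $\alpha(i)^2$.
\end{itemize}
We analyze these ideal sketches first and truncate them at the end.

\paragraph{Tickets.}
Sampling closes a sketch and turns each photon of mode $i$ into a \emph{ticket} for expert $i$, with credit $0$. Whenever $i$ errs, it is erased from all open sketches and each of its tickets loses one credit. A ticket whose credit becomes negative is deleted.

\paragraph{Stages.}
Let $s=\Theta(S/\Lambda^2)$ and $\phi=\sqrt{s/n}$. The algorithm runs stages $b=1,2,\dots$ until day $T$. In stage $b$, put $B=2^b$, and let $k\ge0$ be the least integer with $\phi^24^kB\ge4$. The stage visits the root of a complete binary tree of height $K=k+b$. By the choice of $k$,
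\begin{equation}\label{eq:leaves}
2^K\le B+4\sqrt{nB/s}.
\end{equation}
Nodes of height at most $k$ are \emph{low}, and the others are \emph{high}. The $B$ nodes of height $k$ are \emph{blocks}. Each node has its own sketch and tickets. A visit to $v$ consists of the following steps.
\begin{enumerate}
\item If $v$ is low, it opens a sketch. If $v$ is a block, each high ancestor also opens a sketch, and every existing ticket gains one credit.
\item If $v$ is a leaf, add $\phi$ to all open sketches. Otherwise visit its two children in order.
\item If $v$ is low, it samples its sketch. A leaf also takes one extra ticket for expert $1$, with credit $0$.
\item (\emph{Play phase.}) While $v$ has tickets, follow a uniformly random one of them each day.
\item If $v$ is a block, each high ancestor samples its sketch and keeps the resulting tickets.
\end{enumerate}
Days pass only in play phases. Every leaf lasts at least one day, so $B\le2T$. Hence $K=O(\Lambda)$, and all stages together have $\poly(nT)$ nodes.

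\subsection{Analysis}

The \emph{schedule} is the list of times at which visits have begun and ended so far. For a low node $v$, let
\[
\alpha_v(i)=\phi\cdot\#\{\text{leaves in the subtree of $v$ that began after the latest mistake of $i$}\},
\]
and call $\|\alpha_v\|^2$ the \emph{mass} of $v$. For a high node $v$, consider the pairs $(u,i)$ such that $u$ is a finished block below $v$ and a ticket for $i$ issued at the end of $u$ would still exist. The mass of $v$ is the sum over these pairs of $\alpha_u(i)^2$, evaluated at the end of $u$. Masses are functions of the schedule and the losses.

What $v$ holds has no effect on the schedule before the play phase of $v$. Hence, given the schedule up to that point, its sampled tickets are independent Poisson variables whose means sum to its mass. This is where we use that the losses are fixed. Let $r_v$ be the mass of $v$ when its visit ends, and let $r_v=0$ if the visit does not end by day $T$.

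\begin{lemma}[residual mass]\label{lem:residual}
For every node $v$ and $x\ge0$, we have $\Pr[r_v>x]\le e^{-x}$. In particular $\E r_v\le1$.
\end{lemma}
\begin{proof}
Condition on the schedule up to the start of the play phase of $v$. No leaf or block begins during this phase. So the mass that $v$ would have after each further day of the phase is a fixed, non-increasing sequence. The number of sampled tickets that would survive that day is Poisson with this mean. Take the last moment, up to day $T$, at which the sequence exceeds $x$; if there is none, then $r_v\le x$. If $r_v>x$, the phase has ended by that moment, so no sampled ticket survives to it. This has probability at most $e^{-x}$.
\end{proof}

\begin{lemma}[cost of a stage]\label{lem:cost}
Given any history at the start of a stage, its expected loss is $O(\Lambda(B+\sqrt{nB/s}))$.
\end{lemma}
\begin{proof}
At a leaf, the expected loss on a day is the fraction of tickets deleted that day. With $N$ initial tickets these fractions sum to at most $1+\log N$. As $\E N=s+1$, a leaf costs $O(\Lambda)$.

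Let $v$ have children $v_1,v_2$. If $v$ is low, then $\alpha_v=\alpha_{v_1}+\alpha_{v_2}$, and the amplitudes of a finished node can only decrease. So $v$ starts its play phase with mass at most $2(r_{v_1}+r_{v_2})$. If $v$ is high, this mass is at most $r_{v_1}+r_{v_2}$. By Lemma~\ref{lem:residual}, whose proof also applies given the history, $v$ starts with at most $4$ tickets in expectation.

At height $h$ a ticket has credit at most $2^{h-k}$, so it causes at most $1+2^{h-k}$ mistakes. The internal nodes therefore cost at most
\[
\sum_{h=1}^K2^{K-h}\cdot4(1+2^{h-k})\le4\cdot2^K+4KB .
\]
The lemma follows from \eqref{eq:leaves}.
\end{proof}

\begin{lemma}[capture]\label{lem:capture}
Given any history at its start, a stage with $B\ge2L$ ends by day $T$ with probability at most $e^{-2}$.
\end{lemma}
\begin{proof}
Condition on the schedule up to the play phase of the root. Let $e_j$ count the mistakes of $i^*$ from the start of block $j$ to the start of block $j+1$, or through day $T$ when $j=B$. Call $j$ \emph{good} if $e_j+\dots+e_{j'}\le j'-j$ for all $j'\in[j,B]$.

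The walk $V_j=\sum_{l\le j}(1-e_l)$ starts at $0$, rises by at most $1$ per step, and ends at $B-L$ or higher. For each integer $0\le y<B-L$, let $j-1$ be the last index at which the walk is at most $y$. Then $V_{j-1}=y$ and all later values exceed $y$, so $j$ is good. There are thus at least $B/2$ good blocks.

In a good block $i^*$ makes no mistake, so it reaches amplitude $\phi2^k$ in the sketch of the root. A ticket issued to it at the end of that block is never deleted. The number of such tickets is Poisson with mean at least $(B/2)\phi^24^k\ge2$, and the stage can end only if there are none.
\end{proof}

\begin{lemma}[memory]\label{lem:memory}
At the start of any given day, the number of photons and tickets is $O(s\Lambda+\Lambda^4)$, except with probability $(nT)^{-4}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:residual} and a union bound, all $r_v\le C\Lambda$, except with probability $(nT)^{-5}$. Consider an unfinished node at a time when all finished nodes satisfy this bound. The leaves below it that have begun are covered by at most $K+1$ disjoint finished subtrees and at most one current leaf. By the triangle inequality, its open sketch has norm at most $(K+1)\sqrt{C\Lambda}+\sqrt s$. If the node is high, its mass is at most $(K+1)C\Lambda$.

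Up to the start of its play phase, the node therefore holds a conditionally Poisson number of photons and sampled tickets, with mean $O(s+\Lambda^3)$. Afterwards this number only falls. Apply the Poisson tail bound and a union bound over nodes. At most $K+1$ nodes are unfinished at a time, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
The bound of Lemma~\ref{lem:cost} grows by a factor between $\sqrt2$ and $2$ from one stage to the next. Since $2e^{-2}<1$, Lemma~\ref{lem:capture} shows that the expected total is within a constant factor of the bound for the first stage with $B\ge2L$. That stage has $B\le4(L+1)$, which gives the stated loss.

To obtain a finite memory, test before each day whether the number of photons and tickets is at most the bound $N$ of Lemma~\ref{lem:memory}. If the test fails, discard everything and follow expert $1$ from then on. Insert the tests one at a time, starting with the last. By gentle measurement, the distribution of the actions changes by $O(T(nT)^{-2})$ in total, and the expected loss by $O(1)$.

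The states with at most $N$ photons in $M\le(K+1)n$ modes span a space of dimension at most $(M+1)^N$. Each ticket, and the position in the tree, takes $O(\Lambda)$ bits. The memory is $O(N\Lambda)=O(s\Lambda^2+\Lambda^5)$ qubits, which is at most $S$ for a suitable choice of $s$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The building block: one expert}

Let $\tau=2^d$ and $0<p\le1/2$. A \emph{$p$-planted} string $X\in\{0,1\}^\tau$ is drawn as follows. Each proper dyadic subinterval of $[\tau]$ is \emph{erased} independently with probability $p$. Positions covered by an erased interval get independent fair bits, and all other positions get $0$. A given position is covered with probability at most $dp$.

Consider a finite-dimensional system that reads $X$ by applying a channel $\mathcal N_{t,X_t}$ at step $t$. In the \emph{null} experiment it starts in a state $\sigma_0$ and $X$ is uniform. For this experiment, let $\sigma_t(X)$ be the state after step $t$ and let $\sigma_t=\E\sigma_t(X)$. Let $\delta_t$ be the mutual information between $X$ and the system after step $t$. In the \emph{planted} experiment the system starts in a state $\rho_0$, the string is $p$-planted, and the mean final state is $\rho_\tau$.

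For $A,B\succeq0$ with $M=(A+B)/2$, we use the Jensen--Shannon divergence in the form
\[
J(A,B)=D(A\|M)+D(B\|M)=2\Ent(M)-\Ent(A)-\Ent(B).
\]

\begin{proposition}\label{prop:one}
For every test $0\preceq\Pi\preceq\mathbb I$,
\[
\Tr\Pi\rho_\tau\le4\Tr\Pi\sigma_\tau+3J(\rho_0,\sigma_0)+0.003+\frac{C\log(2\tau/p)}{p}\sum_{I\ \mathrm{dyadic}}|I|\,\delta_{\max I}.
\]
\end{proposition}

We compare the planted state with the null state plus a first-order correction. The corrected operator need not be positive, so we extend $J$. For a state $\rho$ and a Hermitian $\sigma$, define
\[
\Phi(\rho,\sigma)=\inf\big\{J(\rho+\Omega',\sigma+\Omega)+\Tr\Omega'+\Tr\Omega\ :\ \Omega,\Omega'\succeq0,\ \sigma+\Omega\succeq0\big\}.
\]
Like $J$, the function $\Phi$ is jointly convex and does not increase when the same channel is applied to both arguments. To see this, mix feasible choices of $\Omega,\Omega'$, or apply the channel to them.

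\begin{lemma}[tests]\label{lem:test}
For $0\preceq\Pi\preceq\mathbb I$, we have $\Tr\Pi\rho\le2\Tr\Pi\sigma+3\Phi(\rho,\sigma)$.
\end{lemma}
\begin{proof}
Take feasible $\Omega,\Omega'$, and put $a=\Tr\Pi(\rho+\Omega')$ and $b=\Tr\Pi(\sigma+\Omega)$. Apply the measurement $\{\Pi,\mathbb I-\Pi\}$ and drop the nonnegative contribution of the second outcome. This gives
\[
J(\rho+\Omega',\sigma+\Omega)\ge\sup_{0<\theta<1}\big(a\log2\theta+b\log2(1-\theta)\big)\ge a\log\tfrac32-b\log2 .
\]
Hence $\Tr\Pi\rho\le a\le3J+2b\le3J+2\Tr\Pi\sigma+2\Tr\Omega$.
\end{proof}

The next lemma is the main step. It moves a correction entirely into a branch of probability $p$, at a cost that is quadratic in the size of the correction.

\begin{lemma}[splitting]\label{lem:split}
Let $\sigma$ be a state and let $F$ be Hermitian with $\Tr\sigma F=0$. Put $g=F\sigma+\sigma F$ and $\eta=\Tr\sigma F^2$. For every state $\rho$ and $0<\kappa\le p$,
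\[
p\,\Phi(\rho,\sigma+g/p)+(1-p)\,\Phi(\rho,\sigma)\le\Phi(\rho,\sigma+g)+\frac\eta p\Big(3+\log\frac2\kappa\Big)+\kappa .
\]
\end{lemma}
\begin{proof}
If $\eta=0$ then $g=0$, so assume $z=\eta/p>0$. Let $\Omega,\Omega'$ be feasible for $\Phi(\rho,\sigma+g)$. Set $G=F\sigma F$, so that $\Tr G=\eta$, and define
\[
A=\rho+\Omega'+G/p,\qquad B_0=\sigma,\qquad B_1=(\mathbb I+F/p)\,\sigma\,(\mathbb I+F/p)=\sigma+g/p+G/p^2 .
\]
Let $x=1$ with probability $p$ and $x=0$ otherwise. Then $\bar B:=\E B_x=\sigma+g+G/p$. The pairs $(A,B_1+\Omega)$ and $(A,B_0+\Omega)$ are feasible for the two terms on the left. The left side is therefore at most
\[
\E J(A,B_x+\Omega)+\Tr\Omega+\Tr\Omega'+2z .
\]
We use the entropy formula for $J$ and concavity of $\Ent$, and then subadditivity of $D$:
\begin{align*}
\E J(A,B_x+\Omega)&\le J(A,\bar B+\Omega)+\E D(B_x+\Omega\,\|\,\bar B+\Omega)\\
&\le J(\rho+\Omega',\sigma+g+\Omega)+\E D(B_x\|\bar B).
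\end{align*}

It remains to bound the last term. Let the unit vector $u$ purify $\sigma$, and let $e=(F\otimes\mathbb I)u$. Then $e\perp u$ and $\|e\|^2=\eta$. The operators $P_0=uu^\dagger$ and $P_1=(u+e/p)(u+e/p)^\dagger$ have partial traces $B_0$ and $B_1$. Their mean $\bar P$ has diagonal $(1,z)$ in the basis $u,e/\|e\|$. With $y=z/p$, data processing gives
\[
\E D(B_x\|\bar B)\le\Ent(\bar P)-p\Ent(P_1)\le z\log\tfrac1z+p(1+y)\log(1+y)\le z+z\log\big(\tfrac1z+\tfrac1p\big).
\]
If $z\ge\kappa$, the last logarithm is at most $\log(2/\kappa)$. If $z<\kappa$, the last term is at most $z\log(2/z)\le z\log(2/\kappa)+\kappa$. Taking the infimum over $\Omega,\Omega'$ completes the proof.
\end{proof}

For an interval $I$ ending at step $t$, let $\xi_I=\sum_{r\in I}(1-2X_r)$. Define $R_I=\E[\xi_I\,\sigma_t(X)]$, with $X$ uniform.

\begin{lemma}[size of the correction]\label{lem:size}
There is a Hermitian $F$ with $R_I=F\sigma_t+\sigma_tF$, $\Tr\sigma_tF=0$ and $\Tr\sigma_tF^2\le|I|\delta_t/2$.
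\end{lemma}
\begin{proof}
The operator $R_I$ is supported on the support of $\sigma_t$, so the equation can be solved entrywise in an eigenbasis of $\sigma_t$. Also $2\Tr\sigma_tF=\Tr R_I=0$. Let $W$ be the outcome of measuring the observable $F$ on $\sigma_t(X)$, and let $\eta=\Tr\sigma_tF^2=\E W^2$. By Cauchy--Schwarz, \eqref{eq:transport} and data processing,
\[
2\eta=\Tr FR_I=\E[W\xi_I]\le\sqrt{\eta}\,\sqrt{2|I|\delta_t}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
For a dyadic interval $I$, let $\mathcal U_I$ be the channel that reads uniform bits on $I$. Let $\mathcal V_I$ read planted bits on $I$, conditioned on no erasure of $I$ or of an interval containing it. If $I$ has halves $I_1,I_2$, then
\[
\mathcal V_I=\big(p\,\mathcal U_{I_2}+(1-p)\mathcal V_{I_2}\big)\circ\big(p\,\mathcal U_{I_1}+(1-p)\mathcal V_{I_1}\big).
\]
Put $g_I=(1-p)^{\log_2|I|}R_I$. Since $R_I=\mathcal U_{I_2}R_{I_1}+R_{I_2}$, we have $g_I=(1-p)(\mathcal U_{I_2}g_{I_1}+g_{I_2})$. Let $\kappa=p/(1000\tau)$. Define $c_I=0$ when $|I|=1$, and otherwise
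\[
c_I=c_{I_1}+c_{I_2}+\frac{|I_1|\,\delta_{\max I_1}}{2p}\Big(3+\log\frac2\kappa\Big)+\kappa .
\]
We claim that for $I=(a,b]$ and every state $\rho$,
\begin{equation}\label{eq:induction}
\Phi(\mathcal V_I\rho,\ \sigma_b+g_I)\le\Phi(\rho,\sigma_a)+c_I .
\end{equation}

If $|I|=1$, then $\mathcal V_I=\mathcal N_{b,0}$ and $\sigma_b+g_I=\mathcal N_{b,0}\sigma_a$, so the claim is data processing. Otherwise let $m=\max I_1$, $\rho'=p\,\mathcal U_{I_1}\rho+(1-p)\mathcal V_{I_1}\rho$ and $g=(1-p)g_{I_1}$. Convexity, data processing and induction give
\[
\Phi(\rho',\sigma_m+g)\le\Phi(\rho,\sigma_a)+c_{I_1}.
\]
For the second half, write
\[
\sigma_b+g_I=p\,\mathcal U_{I_2}(\sigma_m+g/p)+(1-p)(\sigma_b+g_{I_2}).
\]
The same three facts give
\[
\Phi(\mathcal V_I\rho,\sigma_b+g_I)\le p\,\Phi(\rho',\sigma_m+g/p)+(1-p)\,\Phi(\rho',\sigma_m)+c_{I_2}.
\]
The operator $g$ is $R_{I_1}$ times a factor in $[0,1]$. Lemmas~\ref{lem:split} and~\ref{lem:size} now prove \eqref{eq:induction}.

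Apply \eqref{eq:induction} with $I=[\tau]$ and $\rho=\rho_0$, and then apply Lemma~\ref{lem:test}:
\[
\Tr\Pi\rho_\tau\le2\Tr\Pi\sigma_\tau+2\Tr\Pi g_{[\tau]}+3J(\rho_0,\sigma_0)+3c_{[\tau]}.
\]
By Lemma~\ref{lem:size} and Cauchy--Schwarz,
\[
\Tr\Pi g_{[\tau]}\le2\sqrt{(\Tr\Pi\sigma_\tau)\,\tau\delta_\tau/2}\le\Tr\Pi\sigma_\tau+\tau\delta_\tau/2 .
\]
The terms $\kappa$ contribute less than $3\tau\kappa\le0.003$ to $3c_{[\tau]}$. The remaining terms are bounded by the sum in the statement.
\end{proof}

\subsection{Adaptive adversary}

\begin{theorem}\label{thm:adaptive-lb}
Let $T\ge256$ and $1\le S\le cn/\log^4n$. There is a black-box adaptive adversary against which every $S$-qubit learner has regret
\[
\Omega\Big(\min\big\{T,\ \sqrt{nT/S}+T\sqrt n/S\big\}\big/\log^{5/2}n\Big).
\]
\end{theorem}

For $T<256$, one day of fair random losses already forces regret $\Omega(1)$. To control what the learner carries from one period to the next, we use the following lemma.

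\begin{lemma}[masking]\label{lem:mask}
Let $Z_1,\dots,Z_n$ be independent classical variables and let $M$ have $S$ qubits. Let $U\subseteq[n]$ be a uniform subset, independent of $(Z,M)$. Then
$\sum_i\E_U\,I(Z_i;M\mid Z_{U\setminus\{i\}})\le2S$.
\end{lemma}
\begin{proof}
Give the indices independent uniform labels in $[0,1]$. Let $f_i(x)$ be the mean of $I(Z_i;M\mid Z_V)$, where $V$ is the set of other indices with label below $x$. By independence $I(Z_i;M\mid Z_V)=I(Z_i;M,Z_V)$, so $f_i$ is non-decreasing. The chain rule, applied in order of labels, gives
\[
S\ge I(Z;M)=\sum_i\int_0^1f_i(x)\,dx\ge\frac12\sum_if_i(1/2). \qedhere
\]
\end{proof}

\paragraph{Hard distribution.}
Let $H$ be the largest power of two not exceeding $\min\{T,400S\}$, so $H\ge256$. Let $\tau=2^d$ be the largest power of two not exceeding $\min\{H,\,cn/(S\log^4n)\}$. Put
\[
w=H/\tau,\qquad \eps=\frac1{100\sqrt{w\log n}},\qquad p=\frac1{16(d+1)},\qquad q=\frac{16H}n\le\frac12 .
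\]
At the start, each expert is made \emph{special} ($Z_i=1$) independently with probability $q$. There are $\lfloor T/H\rfloor$ epochs, each with $\tau$ steps of $w$ days. They cover $T'\ge T/2$ days, and all later losses are zero. Each epoch is generated with fresh randomness as follows.
\begin{enumerate}
\item Draw a uniform subset $U\subseteq[n]$. The special experts in $U$ are \emph{active}.
\item Draw an independent erasure pattern for every expert. An active expert $i$ gets the $p$-planted string $X(i)$ with its pattern. Every other expert gets a uniform string.
\item On each day of step $t$, the \emph{base loss} of $i$ is an independent Bernoulli variable. Its mean is $1/2-\eps$ if $X_t(i)=0$, and $1/2+\eps$ otherwise.
\item The actual loss of $i$ is $1/2$ if $i$ was played on an earlier day of the epoch. Otherwise it is the base loss.
\end{enumerate}

\begin{lemma}\label{lem:distinct}
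In each epoch, the expected number of distinct active experts played is at most $H/10$.
\end{lemma}
\begin{proof}
Treat the learner's memory and the list of its actions in the epoch as one system. It has $S'=S+O(H\log n)=O(S\log n)$ qubits. Step $t$ acts on this system by a channel determined by $X_t\in\{0,1\}^n$.

Fix $i$. Its \emph{context} $\Gamma_i$ consists of $U\setminus\{i\}$, $Z_{U\setminus\{i\}}$ and the erasure patterns of the other experts. Given $\Gamma_i$, the bits of the other experts are independent across steps. They are also independent of $X(i)$ and of the initial memory. Averaging over them gives channels $\mathcal N_{t,0},\mathcal N_{t,1}$ indexed by $X_t(i)$.

Let $\rho_0$ and $\sigma_0$ be the states at the start of the epoch given $\Gamma_i$ and, respectively, $Z_i=1$ and $Z_i=0$. Conditioning on $i$ being active gives the planted experiment, and conditioning on $Z_i=0$ gives the null experiment. Apply Proposition~\ref{prop:one} to the test ``$i$ was played'', and average over $\Gamma_i$ and a uniform $i$. We bound the three non-constant terms.

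\emph{The null term.} At most $H$ experts are played and $\Pr[Z_i=0]\ge1/2$. This term is thus at most $8H/n\le0.001$.

\emph{The initial term.} If $T<400S$, there is only one epoch, and $\rho_0=\sigma_0$. Otherwise $H>200S$. Let $M$ be the memory at the start of the epoch, and let $\omega=q\rho_0+(1-q)\sigma_0$. Then
\[
I(Z_i;M\mid\Gamma_i)\ge q\,\E\big[D(\rho_0\|\omega)+D(\sigma_0\|\omega)\big]\ge q\,\E J(\rho_0,\sigma_0),
\]
because the sum in brackets equals $J(\rho_0,\sigma_0)+2D(\frac{\rho_0+\sigma_0}2\|\omega)$. The erasure patterns are independent of $(Z,M)$, so Lemma~\ref{lem:mask} applies. This term is at most $6S/(qn)\le0.002$.

\emph{The information term.} Given $U$, $Z_U$ and all the patterns, the strings $X(1),\dots,X(n)$ are independent. By \eqref{eq:budget}, their conditional informations with the system after step $t$ sum to at most $S'$. When $i\in U$ and $Z_i=0$, the $i$-th summand is exactly the quantity $\delta_t$ for $\Gamma_i$. That event has probability at least $1/4$ and is independent of $\Gamma_i$. So $\delta_t$ has average at most $4S'/n$. Since $\sum_I|I|=(d+1)\tau$, this term is $O(\tau S\log^4n/n)$, which is at most $0.005$ when $c$ is small.

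On average over $i$, an active expert is thus played with probability at most $0.011$. Each expert is active with probability $8H/n$, and $0.088H\le H/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive-lb}]
Call $1/2$ minus a loss the \emph{gain}. We compare gains over the first $T'$ days.

\emph{The learner.} Fix a day in step $t$ of an epoch. Condition on $Z$, $U$, all earlier base losses, and all actions up to and including this day. An expert played earlier in the epoch has gain $0$, and an active expert has conditional mean gain at most $\eps$.

For every expert $i$, let $Y_i$ be the number of zeros minus the number of ones among its base losses so far in this step. The actions depend on the strings only through the base losses. By Bayes' rule, an unplayed expert that is not active has conditional mean gain $\eps\tanh(\theta Y_i)$, where $\theta=\operatorname{artanh}(2\eps)\le3\eps$. Given the strings, each $Y_i$ is a sum of at most $w$ independent signs, with total mean at most $2\eps w$. Hence
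\[
\E\max_i\,\theta\max\{Y_i,0\}\le3\eps\big(2\eps w+\sqrt{2w\log(n+1)}\big)\le0.06 .
\]
Together with Lemma~\ref{lem:distinct}, this bounds the learner's expected gain by $0.16\,\eps T'$.

\emph{The best expert.} Let $k=qn=16H\ge4096$. On any day, the special experts have expected total base gain at least $\eps\frac k2(1-dp)\ge\frac{15}{32}\eps k$. At most $H$ experts have their loss replaced by $1/2$, and these are determined before that day's base losses are drawn. The expected total actual gain of the special experts is therefore at least $\frac{15}{32}\eps k-\eps H=\frac{13}{32}\eps k$.

Let $G_i$ be the expected total gain of $i$ given $Z$, so $|G_i|\le\eps T'$. Let $N$ be the number of special experts. We have $N\max_iG_i\ge\sum_iZ_iG_i$ and $\E|N-k|\le\sqrt k$. Thus
\[
\E\max_iG_i\ge\Big(\frac{13}{32}-\frac1{\sqrt k}\Big)\eps T'\ge0.39\,\eps T' .
\]

By Jensen's inequality, the best expert has at least this expected gain. The regret is therefore at least $\eps T/10$. Finally,
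\[
\eps=\Omega\Big(\frac1{\sqrt{\log n}}\min\Big\{1,\ \sqrt{\frac{n}{S\min\{T,S\}\log^4n}}\Big\}\Big),
\]
which gives the theorem.
\end{proof}

\subsection{Oblivious adversary}

\begin{theorem}\label{thm:oblivious-lb}
Let $S\ge1$ and let $L\ge0$ be an integer. For every $S$-qubit learner there is a fixed sequence on which some expert has loss at most $L$ and the learner has expected loss
$\Omega\big(\min\{T,\ L+\sqrt{n(L+1)/(S\log^3n)}\}\big)$.
\end{theorem}
\begin{proof}
A loss of $\Omega(\min\{T,L+1\})$ is easy to force. For $L\ge1$, let all experts err on $\min\{T,L\}$ days. For $L=0$, let all but one random expert err on the first day.

Let $x=\min\{T,\,c\sqrt{n(L+1)/(S\log^3n)}\}$. By the above we may assume $x\ge2(L+1)$, which implies $x\le n$. Take $\tau=2^d\in(x/2,x]$ and $p=(L+1)/(16(d+1)\tau)$. For the first $\tau$ days, a uniformly random expert $i^*$ has a $p$-planted loss string, and the others have uniform strings. Later losses are zero.

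Fix a day $t\le\tau$. For each $i$, average over the other experts to obtain channels indexed by the loss of $i$, and replace the channels from day $t$ on by the identity. Apply Proposition~\ref{prop:one} with $\rho_0=\sigma_0$ to the test ``$i_t=i$''. The null experiment is the same for all $i$, so by \eqref{eq:budget} each information term has average at most $S/n$. Therefore
\[
\Pr[i_t=i^*]\le\frac4n+0.003+O\Big(\frac{\tau^2S\log^3n}{n(L+1)}\Big)\le\frac14 .
\]
The learner's expected loss is thus at least $3\tau/8$. By Markov's inequality, $i^*$ errs more than $L$ times with probability at most $dp\tau/(L+1)\le1/16$. Discarding those sequences leaves one on which the expected loss is at least $\tau/4$.
\end{proof}

\subsection{Classical learners}

For completeness we prove the two classical bounds used in the comparisons. Up to constants, part (i) is due to \cite{PR23}; we give a counting proof in the style of \cite{PZ23}. Part (ii) is the hide-and-seek argument of \cite{Sha14}; see also \cite{SWXZ22}.

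\begin{proposition}\label{prop:classical}
Consider any $S$-bit learner with $S\ge1$.
\begin{enumerate}
\item[(i)] If $S\le n/512$, some strong adaptive adversary forces regret at least $T/8$.
\item[(ii)] On some fixed sequence with a perfect expert, its expected loss is $\Omega(\min\{T,n/(S\log n)\})$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Draw a uniform set $Z\subseteq[n]$. Let $\ell_t(i)=0$ if $i\in Z$ and $p_t(i)\le16/n$, and let $\ell_t(i)=1$ otherwise. For a fixed day and memory state, the probability of loss $0$ is a function of $Z$ with mean at most $1/2$ and sub-Gaussian variance proxy at most $4/n$. Its maximum over the $2^S$ states has mean at most $1/2+\sqrt{8S/n}\le5/8$. So the learner loses at least $3T/8$ in expectation.

On each day at most $n/16$ members of $Z$ lose, and $|Z|\ge n/3$ with probability $1-o(1)$. So the best expert loses at most $T/4$ in expectation.

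(ii) Let $\tau=\lfloor\min\{T,cn/(S\log n)\}\rfloor$; as above, we may assume $\tau\ge1$. For $\tau$ days a uniform expert $i^*$ errs independently with probability $q=1/(16\tau)$, and the other losses are fair bits.

Fix a day, the previous memory state and an expert $i$. Under fair losses, write the law of the next state given $\ell_t(i)=0$ or $1$ as $Q\cdot(1\pm y)$, where $|y|\le1$ and $\E_Qy=0$. The next state has at least $\E_Qy^2/2$ information about $\ell_t(i)$. Expanding the logarithm gives
\[
D\big(Q\,\big\|\,Q\cdot(1+(1-2q)y)\big)\le\big(1+\log\tfrac1{2q}\big)\E_Qy^2 .
\]
Now use \eqref{eq:budget} and the chain rule. The divergence of the fair memory trajectory from the trajectory with $i^*=i$ is $O(\tau S\log n/n)$ on average over $i$. Pinsker's inequality gives $\Pr[i_t=i^*]\le1/4$. As $i^*$ is perfect with probability at least $15/16$, we finish as in Theorem~\ref{thm:oblivious-lb}.
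\end{proof}

\section{Conclusion}\label{sec:conclusion}

For memory between $\polylog(nT)$ and $n/\polylog n$ qubits, the strong and black-box adversaries force the same regret up to logarithmic factors. Against an oblivious adversary, quantum memory lowers the total loss when the best expert's loss is well below $n/S$ and the horizon is long enough. Several questions remain.
\begin{enumerate}
\item[(i)] How many of the qubits used against the strong adversary can be replaced by public classical bits?
\item[(ii)] What is the optimal dependence on the best expert's loss when the adversary is adaptive?
\item[(iii)] Our learner keeps each probe for one window and then reveals it entirely. For which other online problems can private randomness be replaced by a publicly known quantum state of about the same size?
\end{enumerate}

\end{document}
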